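# Temporal-Difference Learning on Smoothed Noisy Data: A Staircase of Vanishing-Noise Limits

Claude

*Autonomous unpublished manuscript*

*Abstract:* Jiang, Hu, Wang and Wu learn a deterministic control model from noisy diffusion data by averaging $m$ increments at each step and applying temporal-difference (TD) learning. They show that paths and value functions converge as $m\to\infty$. We ask whether the output of TD learning converges, and to what. We answer this for a stabilizing policy, linear features, and long trials whose length $T$ grows at most polynomially in $m$. Under an algebraic condition on the features, the output converges, but its limit changes as $T$ passes successive powers of $m$. It agrees with noise-free learning when $T=o(m)$, whereas recovering the $l$-th derivatives of the value function at the equilibrium in general requires $T\gg m^l$. The condition is necessary and sufficient for the output to stay bounded for all rewards and trial lengths. It holds for Gaussian networks with a common width, and for any analytic features at almost every location of the equilibrium. When it fails, the output can diverge like an arbitrarily high power of $m$, even though the features represent the true value function exactly.

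*Key words and phrases:* Cumulant, eligibility trace, Hermite interpolation, nonparametric smoothing, reinforcement learning, small-noise diffusion, temporal-difference learning, value function, Wronskian.

## 1. Introduction

Many reinforcement learning (RL) tasks ask an agent to bring a physical system to a target state and hold it there. For systems governed by an ordinary differential equation (ODE), a standard way to evaluate a policy is the continuous-time TD method of Doya (2000). Jiang, Hu, Wang and Wu (JHWW below) treat the case in which only a noisy version of the ODE can be observed. They average $m$ noisy increments at each step and give the smoothed path to the TD method. Their theory shows that this path and its value function approach the noise-free ones as $m\to\infty$.

The TD method, however, returns a fit from a finite-dimensional feature space, and the fit depends on where the data lie. A long successful trial spends nearly all its time at a distance of order $m^{-1/2}$ from the target. Smoothing therefore makes the design degenerate as it removes the noise. This paper asks what TD learning returns in that limit, and how $m$ should be related to the trial length.

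Existing TD theory works at a fixed noise level. Tsitsiklis and Van Roy (1997) bound the error in mean square under the stationary law, which here collapses to a point. Jia and Zhou (2022) and Kobeissi and Bach (2022) develop TD methods for diffusions. The closest guarantees on derivatives are the Sobolev-norm bounds of Mou and Zhu (2024) and Mou (2025). They assume uniform ellipticity and a bounded stationary score, and neither assumption holds uniformly as the noise vanishes.

Degenerate least-squares problems are familiar in approximation theory. The basic theorems on best local approximation concern spaces that interpolate Taylor polynomials uniquely (Chui, Shisha and Smith, 1975; Chui, Diamond and Raphael, 1984). Grids of features in two or more dimensions do not have this property. Increasingly flat Gaussian interpolants converge to the interpolant of de Boor and Ron (1990); see Schaback (2005). Lippert and Rifkin (2005) found a staircase of polynomial limits for regularized regression with a flattening Gaussian kernel. These results are precedents for the form of our answer. In our problem the features are arbitrary, the projection is oblique, and the design is generated by a nonlinear and possibly degenerate diffusion.

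We give an exact criterion for the TD output to remain bounded and identify all its limits when the criterion holds. The main step is to show that the criterion holds for every stable system whose equilibrium is a bundle point of the features, in the sense of Izumi (2011). The results concern the solution computed from a fixed number of trials.

Section 2 recalls the smoothed process and the TD equations. Section 3 gives the limits and the criterion, and Section 4 determines when the criterion holds. Section 5 treats examples, including the pendulum task, and Section 6 concludes. The proofs are in the Supplementary Materials.

## 2. Brief review of TD learning with smoothed data

### 2.1 The smoothed process

Fix a policy $\pi$. Write $f(x)=b(x,\pi(x))$, $\sigma(x)$ and $r(x)$ for the resulting drift, diffusion coefficient and reward on $\mathbb R^d$, and put $a=\sigma\sigma^\top$. Let $\varphi_t$ be the flow of the ODE $\dot x=f(x)$. For a discount rate $\beta>0$, the target is

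$$V(x)=\int_0^\infty e^{-\beta t}r(\varphi_tx)\,dt .$$

One step of scheme (4.9) of JHWW moves the state by $1/m$ times the increment of the noisy system over a window of length $h$. To first order in $h$, this step has mean $fh/m$ and covariance $ah/m^2$. Counting it as $h/m$ units of time and letting $h\to0$ leads to

$$dX_t=f(X_t)\,dt+\sqrt\epsilon\,\sigma(X_t)\,dW_t,\qquad \epsilon=1/m. \tag{2.1}$$

We take (2.1) as the definition of the smoothed process. It is also the small-noise model in Theorems 1 and 2 of JHWW. Its generator is $L=L_0+\epsilon L_1$, where $L_0=f\cdot\nabla$ and $L_1=\frac12\operatorname{tr}(a\nabla^2)$.

### 2.2 The TD equations

We observe $q$ independent trials of (2.1), started at fixed points $x^{(1)},\dots,x^{(q)}$. A trial ends at time $\zeta$, the smaller of $T$ and the exit time from an operating region $D$.

Let $\mathcal F$ be the $N$-dimensional span of the features, with any norm $\|\cdot\|$. Let $\kappa\in(0,1/\beta]$ be the time constant of the eligibility trace, and put $\alpha=1/\kappa$. For $g,U\in\mathcal F$, define

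$$e_t^g=\int_0^te^{-\alpha(t-s)}g(X_s)\,ds,\qquad S(g,U)=\frac1q\sum_{\text{trials}}\int_0^\zeta e^g_t\,\{r(X_t)\,dt+dU(X_t)-\beta U(X_t)\,dt\}. \tag{2.2}$$

Thus $S$ is the accumulated TD($\lambda$) update (3.8)–(3.10) of JHWW when the value estimate is held at $U$. The *TD output* is the function $\hat U\in\mathcal F$ at which this update vanishes:

$$S(g,\hat U)=0\quad\text{for all }g\in\mathcal F. \tag{2.3}$$

This is the least-squares TD solution (Bradtke and Barto, 1996; Boyan, 2002). By Lemma 5 below, with probability tending to one it is also the limit of batch TD iterations with a small learning rate.

## 3. Vanishing-noise limits of TD learning

### 3.1 Assumptions and notation

Throughout, $m\to\infty$ and $T\to\infty$, with $T$ bounded by some fixed power of $m$. The *order* of a function means its order of vanishing at $0$.

**Assumptions**

(A1) The functions $f$ and $\sigma$ are smooth and Lipschitz, $f(0)=0$, and all eigenvalues of $J=Df(0)$ have negative real parts. The solution $\Sigma$ of $J\Sigma+\Sigma J^\top+a(0)=0$ is positive definite.

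(A2) The set $D$ is bounded and open, and contains $0$ and the forward orbits of $x^{(1)},\dots,x^{(q)}$. Its closure lies in the basin of attraction $\Omega$ of $0$. The reward belongs to $\mathcal C=C^\infty(\Omega)$.

(A3) The features are smooth on $\mathbb R^d$, and one of them is nonzero at $0$. No nonzero element of $\mathcal F$ has infinite order or vanishes on all the orbits in (A2).

The noise may be degenerate. The condition on the orbits says that noise-free data distinguish the elements of $\mathcal F$.

Let $\mathcal F_j$ consist of the elements of $\mathcal F$ of order at least $j$. Choose a basis $g_1,\dots,g_N$ with orders

$$0=n_1<n_2\le\dots\le n_N=p$$

such that $\mathcal F_j=\operatorname{span}\{g_i:n_i\ge j\}$ for all $j$. Let $k$ be the largest integer such that the derivatives at $0$ of order less than $k$ can be prescribed arbitrarily within $\mathcal F$.

For $u\in\mathcal C$, put

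$$Gu(x)=\int_0^\infty\{u(\varphi_tx)-u(0)\}\,dt,\qquad Ru(x)=\int_0^\infty e^{-\alpha t}u(\varphi_tx)\,dt,\qquad B=I-(\alpha-\beta)R.$$

By the variational equations, $\varphi_t$ and all its spatial derivatives decay exponentially, locally uniformly on $\Omega$. Hence these operators preserve $\mathcal C$. When $g(0)=0$, we also write

$$\langle g,u\rangle=\frac1q\sum_{s=1}^q\int_0^\infty (gu)(\varphi_tx^{(s)})\,dt .$$

### 3.2 Balanced features

The small-noise expansion of the long-run mean of $u(X_t)$ is

$$\mu(u)=\sum_{i\ge0}\epsilon^i\,\{(L_1G)^iu\}(0). \tag{3.1}$$

We use (3.1) only as a formal power series, so no stationary law needs to exist. The coefficient of $\epsilon^i$ is a linear combination of the derivatives of $u$ at $0$ up to order $2i$.

**Definition.** A *correction of $g\in\mathcal F$ at level $j$* is a polynomial $g_\epsilon$ in $\epsilon$, with coefficients in $\mathcal F$ and constant term $g$, such that

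$$\mu(g_\epsilon u)=\epsilon^j\ell(u)+O(\epsilon^{j+1})\quad\text{for all }u\in\mathcal C \tag{3.2}$$

for some linear functional $\ell$. The space $\mathcal F$ is *balanced* if every $g_i$ has a correction at level $n_i$. In that case we fix such corrections and denote their functionals by $\ell_i$.

Near the equilibrium, a feature of order $j$ has mean square of order $\epsilon^j$. The Cauchy–Schwarz inequality bounds its mean product with another function only by $\epsilon^{j/2}$. Balance says that small multiples of other features reduce this to $\epsilon^j$. It is the solvability of a finite linear system, and it does not involve $r$, $\beta$, $\kappa$ or the starting points.

### 3.3 Asymptotic theory

The first theorem identifies the limits of the TD output.

**Theorem 1.** *Under (A1)–(A3), equation (2.3) has a unique solution with probability tending to one. Suppose also that $\mathcal F$ is balanced and that $T/m^{n_i}\to\theta_i\in[0,\infty]$ for every $i$. Then $\hat U$ converges in probability to the unique $U_\theta\in\mathcal F$ for which $v=B(V-U_\theta)$ satisfies*

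$$\ell_i(v)=0\quad\text{if }\theta_i=\infty,\qquad\quad \theta_i\ell_i(v)+\langle g_i,v\rangle=0\quad\text{if }\theta_i<\infty. \tag{3.3}$$

*Different vectors $\theta$ give different maps $r\mapsto U_\theta$. With noise-free data, the TD output converges to $U_{(\infty,0,\dots,0)}$ as $T\to\infty$.*

**Remark 1.** The functional $\ell_i$ is a combination of derivatives at $0$ up to order $n_i$. When $T$ passes $m^j$, the equations for the features of order $j$ therefore stop fitting the approach to the target and become Hermite-type interpolation conditions at the target. In the usual case $n_2=1$, smoothed and noise-free TD learning have the same limit for all rewards if and only if $T/m\to0$. The limits differ through the approximation error: if $V\in\mathcal F$, they all equal $V$.

The residual noise is also informative, as the next theorem shows.

**Theorem 2.** *Assume (A1)–(A3), let $\mathcal F$ be balanced, and let $0\le l<k$. If $T/m^l\to\infty$, then*

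$$\partial^\gamma\hat U(0)-\partial^\gamma V(0)=O_P\Big(\frac1m+\frac{m^l}{T}\Big),\qquad|\gamma|\le l. \tag{3.4}$$

*If $T/m^l$ has a finite limit, there is a reward for which some derivative of $\hat U$ of order $l$ at $0$ converges to a wrong value.*

**Remark 2.** The greedy policy (3.13) of JHWW is a function of the state and the gradient of the estimated value. When this function is smooth and $k\ge3$, the greedy action at the target is estimated consistently if $T\gg m$. Its linear feedback gain is estimated consistently if $T\gg m^2$. A trial consumes $\tau=mT$ units of raw noisy time. For given $\tau$, the bound (3.4) is smallest at $m\asymp\tau^{1/(l+2)}$.

Balance cannot be dropped.

**Theorem 3.** *Assume (A1)–(A3), and suppose that $\mathcal F$ is not balanced. There are an integer $1\le j<p$ and a nonzero linear function $\Lambda(r)$ of the derivatives of $r$ at $0$ up to order $j$ with the following property. If $\Lambda(r)\ne0$ and $T/m^j\to\infty$, then $\|\hat U\|\to\infty$ in probability, and*

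$$\min(m,\,T/m^j)=O_P(\|\hat U\|).$$

**Remark 3.** Apply Theorem 1 along subsequences and combine it with Theorem 3. The TD output is then bounded in probability for all rewards and all trial lengths considered here if and only if $\mathcal F$ is balanced. In particular, no choice of $\kappa$ prevents the divergence.

## 4. Conditions for balance

Let $\mathcal F_j(y)$ consist of the elements of $\mathcal F$ that vanish to order at least $j$ at $y$. Following Izumi (2011), call $0$ a *bundle point* if, for every $j$, the dimension of $\mathcal F_j(y)$ is constant for $y$ near $0$.

**Theorem 4.** *Let $\mathcal F$ satisfy (A3).*

*(a) If $0$ is a bundle point, then $\mathcal F$ is balanced for every $(f,\sigma)$ satisfying (A1).*

*(b) The same conclusion holds if $p\le k+1$.*

*(c) If $d=1$, then $\mathcal F$ is balanced for every such $(f,\sigma)$ if and only if its Wronskian has at most a simple zero at $0$.*

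**Remark 4.** For real-analytic features, all points outside a proper analytic subset are bundle points (Izumi, 2011, Lemma 3.6). Every point is a bundle point if $\mathcal F$ is a translation-invariant space multiplied by a positive smooth function. This covers polynomials of bounded degree and trigonometric polynomials. It also covers Gaussian networks with a common width matrix and arbitrary centers, normalized or not, because they are spans of exponentials multiplied by a positive function.

**Remark 5.** Part (a) does not follow from the concentration of the data alone. Suppose the state were $\sqrt\epsilon\,Y$ for a fixed non-Gaussian vector $Y$. Regressing $x_2$ on $1,x_1,x_1^2$ would then typically give a coefficient of order $\sqrt m$, although $0$ is a bundle point. The proof uses the fact that the $n$-th cumulants of (3.1) are $O(\epsilon^{n-1})$ for every $n$. This scaling is known in statistical physics (Kubo, Matsuo and Kitahara, 1973). We prove the version needed here and combine it with an extension of the classical construction of Appell polynomials.

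## 5. Examples

### 5.1 One step of the staircase

Let $d=1$, $f(x)=-x$, $\sigma=\sqrt2$, $V(x)=-x^2$ and $\kappa=1/\beta$. Take $\mathcal F=\operatorname{span}\{1,x\}$ and one trial started at $1$. Then $B=I$, $\ell_1(u)=u(0)$ and $\ell_2(u)=u'(0)$. If $T/m\to\theta$, Theorem 1 gives

$$\hat U(x)\to-\frac{2x}{3(1+2\theta)} .$$

Heavy smoothing reproduces the noise-free slope $-2/3$. The true slope $V'(0)=0$ is obtained only when $\theta=\infty$.

### 5.2 The pendulum task

Consider model (5.1) of JHWW under a smooth policy that makes the upright position a linearly stable equilibrium. Then

$$J=\begin{pmatrix}0&1\\-c_1&-c_2\end{pmatrix},\qquad \Sigma=\frac{\sigma^2}{2c_2}\begin{pmatrix}1/c_1&0\\0&1\end{pmatrix},\qquad c_1,c_2>0 .$$

Thus $\Sigma$ is positive definite, although only the velocity is noisy. Take a normalized Gaussian network with a common diagonal width matrix on a $15\times15$ grid, as in Doya (2000), and starting points satisfying (A2) and (A3).

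Up to a positive factor, $\mathcal F$ is a tensor product of two spans of 15 exponentials. Its orders are therefore $i+j$ with $0\le i,j\le14$, so $k=15$ and $p=28$. A mean-square error bound of the natural size $m^{-k/2}$ would allow weights as large as $m^{(p-k)/2}=m^{13/2}$. Theorems 1 and 4 show that the weights stay bounded, and that their limit has 28 transitions, at $T\asymp m,m^2,\dots,m^{28}$.

### 5.3 Divergence with an exactly representable value function

Features that are symmetric about the target can be unbalanced. For example, $\operatorname{span}\{1,\cos x,\cos2x\}$ has orders $0,2,4$ and fails the test in Theorem 4(c). The next result shows that divergence can be arbitrarily fast and needs no approximation error in $V$.

**Theorem 5.** *Let $d=1$, $f(x)=-x$, $\sigma=\sqrt2$ and $r(x)=-(\beta+4)x^4$. Let $\mathcal F=\operatorname{span}\{1,x^4,x^{2n}\}$ with $n\ge3$, so that $V=-x^4\in\mathcal F$. Assume (A2), with some starting point nonzero. If $T/m^{2n}\to\infty$, then $m^{2-n}\hat U\to c\,x^{2n}$ in probability for a constant $c\neq0$.*

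**Remark 6.** In this example, noise-free TD learning returns $V$ exactly, and the value function of (2.1) converges to $V$. Yet the TD output on the smoothed data diverges at every state other than $0$.

## 6. Concluding remarks

Convergence of the smoothed paths and their value functions does not determine what TD learning returns. The outcome depends on the ratios $T/m^j$ and on the local structure of the features at the target. For the common feature spaces in Remark 4, the output remains bounded, and moderate smoothing recovers derivatives that noise-free learning can miss.

We have treated a fixed policy, fixed features, the batch solution and the limit $h\to0$. Online updates, a positive window length and repeated policy improvement are not covered.

## Supplementary Materials

### S1. Formal expansions

Write $u^{[j]}$ for the homogeneous part of degree $j$ in the Taylor series of $u$ at $0$, with $u^{[j]}=0$ for $j<0$. A series $u=\sum_i\epsilon^iu_i$ with coefficients in $\mathcal C$ has *weight at least $n$* if each $u_i$ has order at least $n-2i$. Its *part of weight $n$* is the polynomial $\bar u=\sum_iu_i^{[n-2i]}$. Under products, weights add and these parts multiply.

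Since $\varphi_t(0)=0$, the operators $G$ and $R$ do not lower orders. The operator $L_1$ lowers them by at most two. Hence $\epsilon L_1G$ does not lower weights, and $\mu(u)=O(\epsilon^{\lceil n/2\rceil})$ whenever $u$ has weight at least $n$.

We have $L_0Gu=GL_0u=u(0)-u$, $R=(\alpha-L_0)^{-1}$ and $(\beta-L_0)V=r$. In particular, $B=R(\beta-L_0)$ and $BV=Rr$. For an integer $M\geq1$, put

$$\psi=\sum_{i<M}G(\epsilon L_1G)^iu,\qquad \mu_M(u)=\sum_{i<M}\{(\epsilon L_1G)^iu\}(0).$$

Iterating $u=u(0)-LGu+\epsilon L_1Gu$ gives

$$u=\mu_M(u)-L\psi+(\epsilon L_1G)^Mu. \tag{S.1}$$

Also, $\mu(u)=u(0)+\epsilon\mu(L_1Gu)$. Applying this to $L_0u$ gives

$$\mu(Lu)=0. \tag{S.2}$$

Below, $Z$ denotes an $N(0,\Sigma)$ vector.

**Lemma 1.** *Write $K(\xi)=\log\mu(e^{\xi\cdot x})=\sum_{n\ge1}\epsilon^nK_n(\xi)$. Then $K_n$ is a polynomial of degree at most $n+1$. Moreover, if $u$ has weight at least $n$, then*

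$$\mu(u)=\epsilon^{n/2}\,\mathbb E\bar u(Z)+O(\epsilon^{(n+1)/2}). \tag{S.3}$$

*Proof.* Each $K_n$ is a polynomial, because each coefficient of $\mu$ involves finitely many derivatives at $0$. Let $f_\gamma$ and $a_\gamma$ be the Taylor coefficients of $f$ and $a$. Since $\mu(x^\gamma e^{\xi\cdot x})=\partial^\gamma e^K$, equation (S.2) gives

$$\sum_\gamma\Big(\xi\cdot f_\gamma+\frac\epsilon2\,\xi^\top a_\gamma\xi\Big)e^{-K}\partial^\gamma e^K=0 .$$

Only finitely many $\gamma$ contribute to each power of $\epsilon$.

Assume the degree bound for all indices below $n$, and consider the coefficient of $\epsilon^n$. A product of derivatives of positive order of $K_{i_1},\dots,K_{i_s}$, with all indices below $n$, has degree at most $i_1+\dots+i_s$. Thus every term not containing $K_n$ has degree at most $n+1$. The remaining terms are

$$\xi\cdot J\nabla K_n+\sum_{|\gamma|\ge2}(\xi\cdot f_\gamma)\,\partial^\gamma K_n .$$

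If $K_n$ had degree above $n+1$, its top homogeneous part $P$ would satisfy $\xi\cdot J\nabla P=0$. Then $P$ would be constant along the curves $e^{tJ^\top}\xi$, which tend to $0$. This forces $P=0$, a contradiction.

For $n=1$, the quadratic terms give the Lyapunov equation in (A1). So the quadratic part of $K_1$ is $\frac12\xi^\top\Sigma\xi$, and

$$K(\xi/\sqrt\epsilon)=\tfrac12\xi^\top\Sigma\xi+O(\sqrt\epsilon).$$

This proves (S.3) for monomials. The general case follows by subtracting the terms of weight $n$ from $u$. ∎

For a homogeneous polynomial $P$ of degree $j$, let ${:}P{:}$ be $P$ minus its projection, in $L^2(N(0,\Sigma))$, onto the polynomials of lower degree. We use the standard inner product

$$(P,Q)=\mathbb E\{{:}P{:}(Z)\;{:}Q{:}(Z)\}=j!\,A_P^\top\Sigma^{\otimes j}A_Q,$$

where $A_P$ and $A_Q$ are the symmetric coefficient tensors.

Let $\mathcal G_j$ be the space of $g\in\mathcal F$ that have a correction at level $j$. These spaces decrease in $j$, with $\mathcal G_0=\mathcal F$ and $\mathcal G_1=\mathcal F_1$.

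**Lemma 2.** *(i) A correction $g_\epsilon$ at level $j$ has weight at least $j$, and its part of weight $j$ is ${:}g^{[j]}{:}$. If $u$ has order at least $j$, then $\ell(u)=(g^{[j]},u^{[j]})$. In particular, $\mathcal G_j\subset\mathcal F_j$, and $\ell$ vanishes on functions of order above $j$.*

*(ii) Choose a basis $h_i$ and levels $\nu_i$ such that $\mathcal G_j=\operatorname{span}\{h_i:\nu_i\ge j\}$ for all $j$. For any corrections $h_{i,\epsilon}$ at the levels $\nu_i$, the associated functionals $\ell_i$ are linearly independent.*

*Proof.* (i) Suppose $g_\epsilon$ has exact weight $n<j$. By (S.3), the coefficient of $\epsilon^n$ in $\mu(g_\epsilon^2)$ is positive, which contradicts (3.2).

Now let $\bar g$ be the part of weight $j$, and let $P$ be homogeneous of degree $l<j$. The coefficient of $\epsilon^{(j+l)/2}$ in $\mu(g_\epsilon P)$ is $\mathbb E(\bar gP)(Z)$, and it vanishes by (3.2). Since $\bar g-g^{[j]}$ has degree below $j$, we get $\bar g={:}g^{[j]}{:}$. Applying (S.3) to $g_\epsilon u$ gives the formula for $\ell(u)$.

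(ii) Suppose $\sum_ic_i\ell_i=0$, and let $n$ be the largest $\nu_i$ with $c_i\ne0$. Then $\sum_ic_i\epsilon^{n-\nu_i}h_{i,\epsilon}$ is a correction of $\sum_{\nu_i=n}c_ih_i$ at level $n+1$. This contradicts the choice of basis. ∎

Thus $\mathcal F$ is balanced exactly when $\mathcal G_j=\mathcal F_j$ for all $j$.

**Lemma 3.** *If $u$ has order at least $l$, then $(u^{[l]},(Bu)^{[l]})\ge(\beta/\alpha)(u^{[l]},u^{[l]})$. If $u(0)=0$, then $\langle u,Bu\rangle\ge(\beta/\alpha)\langle u,u\rangle$.*

*Proof.* We have $(Ru)^{[l]}=\int_0^\infty e^{-\alpha t}\,u^{[l]}\circ e^{tJ}\,dt$. The Lyapunov equation gives $e^{tJ}\Sigma e^{tJ^\top}\preceq\Sigma$, so composition with $e^{tJ}$ is a contraction for $(\cdot,\cdot)$. Hence $(u^{[l]},(Ru)^{[l]})\le\alpha^{-1}(u^{[l]},u^{[l]})$, which proves the first claim. The second follows in the same way, since composition with $\varphi_t$ is a contraction for $\langle\cdot,\cdot\rangle$. ∎

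### S2. Stochastic estimates

**Lemma 4.** *For a trial started at $x$, we have $X_t\to\varphi_tx$ in probability, uniformly on bounded time intervals. For each $\delta>0$ there is $t_0$ such that, with probability tending to one, $\zeta=T$ and $|X_t|\le\delta$ on $[t_0,T]$. Consequently, $X_\zeta\to0$ and $e^g_\zeta\to g(0)/\alpha$ in probability.*

*Proof.* The first claim follows from the inequalities of Doob and Gronwall.

Choose a positive definite quadratic form $Q$ and $\rho>0$ such that $\{Q\le\rho\}\subset D\cap\{|x|\le\delta\}$ and $L_0Q\le-cQ$ on this set. There, for every integer $n\geq 1$,

$$L(Q^n)\le-cnQ^n+C_n\epsilon Q^{n-1}\le C_n'\epsilon^n .$$

Choose $t_0$ with $Q(\varphi_{t_0}x)<\rho/2$. With probability tending to one, the trial stays in $D$ until $t_0$ and $Q(X_{t_0})\le\rho/2$. Given this event, Dynkin's formula bounds the probability of reaching $\{Q=\rho\}$ during $[t_0,T]$ by $2^{-n}+C_n'T\epsilon^n\rho^{-n}$. For large $n$ the second term tends to zero, and $n$ can be taken arbitrarily large. ∎

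**Lemma 5.** *With probability tending to one, the quadratic form $A(U)=S(U,0)-S(U,U)$ is positive definite on $\mathcal F$. In particular, (2.3) then has a unique solution.*

*Proof.* Write $U_t=U(X_t)$ and $e=e^U$. Integration by parts and Young's convolution inequality give

$$\int_0^\zeta e_t(\beta U_t\,dt-dU_t)=\int_0^\zeta\{U_t^2-(\alpha-\beta)e_tU_t\}\,dt-e_\zeta U_\zeta\ \ge\ \frac\beta\alpha\int_0^\zeta U_t^2\,dt-e_\zeta U_\zeta .$$

By Lemma 4, for each fixed $t_1$,

$$\alpha A(U)\ge\frac\beta q\sum_s\int_0^{t_1}U(\varphi_tx^{(s)})^2\,dt-U(0)^2-o_P(1)\|U\|^2 .$$

The deterministic form on the right increases with $t_1$. If $U(0)\ne0$, it tends to infinity. If $U(0)=0$ and $U\neq 0$, it is eventually positive by (A3). By compactness, a single $t_1$ makes it positive on the unit sphere. ∎

**Lemma 6.** *Let $g_\epsilon$ be a correction of $g$ at level $n\le p$, with functional $\ell$. Put $\Theta=T\epsilon^n$ and $v=B(V-U)$. Then, uniformly in $U\in\mathcal F$,*

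$$\begin{aligned}S(g_\epsilon,U)={}&\Theta\,\ell(v)+\frac1q\sum_sG(gv)(x^{(s)})-\frac{g(0)v(0)}\alpha+v(0)\,\Xi\\&+(1+\|U\|)\big\{O_P(\Theta\epsilon+\sqrt{\Theta\epsilon})+o_P(1)\big\},\end{aligned} \tag{S.4}$$

*where $\Xi=O_P(\sqrt\Theta)+o_P(1)$ does not depend on $U$.*

*Proof.* The quantities $S$ and $v$ are linear in $(r,U)$, and $\mathcal F$ is finite-dimensional. It therefore suffices to treat a fixed $U$ and one trial. Fix $M>p$ with $T\epsilon^M\to0$.

Let $u$ be a polynomial in $\epsilon$ with coefficients in $\mathcal C$. Itô's formula and (S.1) give

$$\int_0^\zeta u(X_t)\,dt=\zeta\mu_M(u)+\psi(X_0)-\psi(X_\zeta)+\mathcal M(u)+O(T\epsilon^M), \tag{S.5}$$

where $\mathcal M(u)=\sqrt\epsilon\int_0^\zeta\nabla\psi^\top\sigma\,dW$. Taking expectations,

$$\mathbb E\int_0^\zeta u(X_t)\,dt=O(T\epsilon^j+1)\quad\text{if $u$ has weight at least }2j. \tag{S.6}$$

If $u$ has weight at least $j\ge1$, then $|\sigma^\top\nabla\psi|^2$ has weight at least $2j-2$. By (S.6),

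$$\mathbb E\mathcal M(u)^2=O(T\epsilon^j+\epsilon). \tag{S.7}$$

This bound also holds for $j=0$, since the integrand is bounded.

Now take $u=r-(\beta-L)U$ and $v_\epsilon=\sum_{i<M}R(\epsilon L_1R)^iu$. The constant term of $v_\epsilon$ is $v$, and $(\alpha-L)v_\epsilon=u+O(\epsilon^M)$ on $\bar D$. Let $e$ be the trace of $g_\epsilon$. Itô's formula for $e_tv_\epsilon(X_t)$ shows that the integral in (2.2) equals

$$\int_0^\zeta(g_\epsilon v_\epsilon)(X_t)\,dt-e_\zeta v_\epsilon(X_\zeta)+\sqrt\epsilon\int_0^\zeta e_t\nabla(U+v_\epsilon)^\top\sigma\,dW+O(T\epsilon^M). \tag{S.8}$$

We have $\int_0^\zeta e_t^2\,dt\le\alpha^{-2}\int_0^\zeta g_\epsilon(X_t)^2\,dt$, and $g_\epsilon$ has weight at least $n$. By (S.6), the stochastic integral in (S.8) has variance $O(\Theta\epsilon+\epsilon)$. By Lemma 4, $e_\zeta v_\epsilon(X_\zeta)\to g(0)v(0)/\alpha$.

Apply (S.5) to the first term of (S.8). With probability tending to one $\zeta=T$, and

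$$T\mu_M(g_\epsilon v_\epsilon)=\Theta\ell(v)+O(\Theta\epsilon).$$

Also, $\psi(X_0)\to G(gv)(X_0)$, while $\psi(X_\zeta)\to0$ because $\psi(0)=0$. Finally,

$$\mathcal M(g_\epsilon v_\epsilon)=v(0)\,\mathcal M(g_\epsilon)+\mathcal M\big(g_\epsilon\{v_\epsilon-v(0)\}\big).$$

The two arguments on the right have weights at least $n$ and $n+1$. The lemma follows from (S.7) with $\Xi=\mathcal M(g_\epsilon)$. ∎

We record a consequence. Put $\hat v=B(V-\hat U)$, so that the left side of (S.4) vanishes at $U=\hat U$. First take $g_\epsilon=g_1$ and $n=0$, for which $\ell(v)=g_1(0)v(0)$. Dividing by $T$ gives

$$\hat v(0)=(1+\|\hat U\|)\,O_P(\epsilon+1/T). \tag{S.9}$$

Next take any correction at a level $n\le p$ with $\Theta=T/m^n\to\infty$. Divide (S.4) by $\Theta$, and use (S.9) and $\sqrt{\epsilon/\Theta}\le\epsilon+1/\Theta$. This gives

$$\ell(\hat v)=(1+\|\hat U\|)\,O_P(\epsilon+m^n/T). \tag{S.10}$$

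### S3. Proof of Theorem 1

The first claim is Lemma 5.

We next show that (3.3) has a unique solution. There is $j\ge1$ such that $\theta_i=\infty$ for $n_i<j$, the $\theta_i$ have a common finite value for $n_i=j$, and $\theta_i=0$ for $n_i>j$. Suppose that $U=\sum_ic_ig_i\ne0$ solves the system with $V=0$, and let $l$ be its order. Then $c_i=0$ for $n_i<l$, and Lemmas 2 and 3 give

$$\sum_{n_i=l}c_i\ell_i(BU)=(U^{[l]},(BU)^{[l]})>0 .$$

If $l<j$, this contradicts (3.3). If $l\ge j$, multiply the $i$-th equation by $c_i$ and sum. The terms containing $\theta_i$ have a nonnegative total, so $\langle U,BU\rangle\le0$. This contradicts Lemma 3 and (A3). The square system (3.3) is therefore nonsingular.

If $\theta_i=\infty$, then (S.10) gives $\ell_i(\hat v)=o_P(1)(1+\|\hat U\|)$. If $\theta_i<\infty$, then $g_i(0)=0$ and $\Xi=O_P(1)$, so (S.4) and (S.9) give

$$\theta_i\ell_i(\hat v)+\langle g_i,\hat v\rangle=o_P(1)(1+\|\hat U\|).$$

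By nonsingularity, $\|\hat U-U_\theta\|=o_P(1)(1+\|\hat U\|)$. Hence $\hat U\to U_\theta$ in probability.

To see that the limits differ, take a nonzero $g\in\mathcal F_1$. By (A3), $\langle g,\chi g\rangle>0$ for some smooth $\chi\ge0$ that vanishes near $0$. So the functionals $\langle g_i,\cdot\rangle$, $i\ge2$, are linearly independent on the functions vanishing near $0$. The $\ell_i$ vanish on those functions and are independent by Lemma 2. All $2N-1$ functionals are therefore independent, and different vectors $\theta$ give different spans of functionals in (3.3). Now $U_\theta=0$ exactly when this span annihilates $Rr$. Since $R$ is bijective, the maps $r\mapsto U_\theta$ have different kernels.

Finally, for $\epsilon=0$, equations (S.5) and (S.8) give

$$S(g,U)=Tg(0)v(0)+\frac1q\sum_sG(gv)(x^{(s)})-\frac{g(0)v(0)}\alpha+o(1)(1+\|U\|).$$

After the equation for $g_1$ is divided by $T$, the system converges to (3.3) with $\theta=(\infty,0,\dots,0)$. ∎

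### S4. Proof of Theorem 2

Theorem 1, applied along subsequences, gives $\|\hat U\|=O_P(1)$. By (S.10), $\ell_i(\hat v)=O_P(1/m+m^l/T)$ whenever $n_i\le l$.

These functionals depend only on the Taylor polynomial of degree $l$, and they determine it. Indeed, let $u$ have order $j\le l$. Since $j<k$, we can write $u^{[j]}=\sum_{n_i=j}c_ig_i^{[j]}$, and then $\sum_{n_i=j}c_i\ell_i(u)=(u^{[j]},u^{[j]})>0$. By Lemma 3, $B$ acts invertibly on Taylor polynomials of degree $l$. This proves (3.4).

Now let $T/m^l$ have a finite limit, so that $l\ge1$. Let $g$ be a basis element of order $l$. By the independence shown in S3, there is $u\in\mathcal C$ vanishing near $0$ such that

$$\langle g_i,u\rangle=\theta_i\ell_i(Bg)+\langle g_i,Bg\rangle\quad\text{whenever }n_i\ge l .$$

Take $r=(\alpha-L_0)u$, so that $BV=u$. Since $\ell_i(Bg)=0$ for $n_i<l$, the solution of (3.3) is $U_\theta=g$. It has a nonzero derivative of order $l$ at $0$. However, $r$ vanishes near the stable point $0$, and hence so does $V$. ∎

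### S5. Proof of Theorem 3

Since $\mathcal F$ is not balanced, $\mathcal G_{j+1}\ne\mathcal F_{j+1}$ for some $1\le j<p$. Take the basis and functionals of Lemma 2(ii). The number of indices with $\nu_i\le j$ is

$$N-\dim\mathcal G_{j+1}>\dim(\mathcal F/\mathcal F_{j+1}).$$

For these indices, $U\mapsto\ell_i(BU)$ vanishes on $\mathcal F_{j+1}$. Hence some nontrivial combination $\ell$ of these $\ell_i$ satisfies $\ell(BU)=0$ for all $U\in\mathcal F$. By Lemma 2(ii), $\ell\ne0$.

Put $\Lambda(r)=\ell(Rr)$. This is a nonzero linear function of the derivatives of $r$ at $0$ up to order $j$. By (S.10),

$$\Lambda(r)=\ell(\hat v)=(1+\|\hat U\|)\,O_P(1/m+m^j/T).$$

If $\Lambda(r)\ne0$, both conclusions follow. ∎

### S6. Proof of Theorem 4

It suffices to construct corrections as power series, because truncation after $\epsilon^j$ preserves (3.2).

*(a)* Let $g\in\mathcal F_j$. Near $y=0$, the space $\mathcal F_j(y)$ is the kernel of a smooth matrix of constant rank. So there is a smooth family $H(y,\cdot)\in\mathcal F_j(y)$ with $H(0,\cdot)=g$. In particular, $H(y,x)=O(|x-y|^j)$ near $(0,0)$.

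With $K$ as in Lemma 1, define the formal functional

$$\tilde\mu(u)=[\exp\{-K(-\nabla)\}u](0),$$

and put $g_\epsilon(x)=\tilde\mu(H(\cdot,x))$. This series has coefficients in $\mathcal F$ and constant term $g$. Let $\mu$ act on $x$ and $\tilde\mu$ on $y$. Then

$$\mu(g_\epsilon u)=(\mu\otimes\tilde\mu)\{H(y,x)u(x)\}.$$

In the variables $z=x-y$ and $x$,

$$(\mu\otimes\tilde\mu)(e^{\eta\cdot z+\xi\cdot x})=\exp\{K(\xi+\eta)-K(\eta)\}.$$

By Lemma 1, $K_n(\xi+\eta)-K_n(\eta)$ has degree at most $n$ in $\eta$, because the terms of degree $n+1$ in $\eta$ cancel. The coefficient of $\epsilon^n$ in the exponential therefore also has degree at most $n$ in $\eta$. Differentiating at $\xi=\eta=0$ gives

$$(\mu\otimes\tilde\mu)(z^\gamma x^{\gamma'})=O(\epsilon^{|\gamma|})\quad\text{for all }\gamma,\gamma'.$$

Every monomial in the Taylor series of $H(y,x)u(x)$ has degree at least $j$ in $z$. Hence $\mu(g_\epsilon u)=O(\epsilon^j)$.

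*(b)* Let $g\in\mathcal F_j$ with $2\le j\le k+1$; smaller $j$ need no correction. For $|\gamma|\le j-2$, choose $h_\gamma\in\mathcal F$ equal to $x^\gamma$ plus terms of higher order. We seek $g_\epsilon=g-\sum_\gamma c_\gamma h_\gamma$ such that $\mu(g_\epsilon x^{\gamma'})=0$ for all $|\gamma'|\le j-2$.

By (S.3), the matrix with entries $\epsilon^{-(|\gamma|+|\gamma'|)/2}\mu(h_\gamma x^{\gamma'})$ is a power series in $\sqrt\epsilon$. Its constant term is the invertible Gram matrix $\mathbb EZ^{\gamma+\gamma'}$. So the system has a unique solution in formal Laurent series in $\epsilon$. Since $\mu(gx^{\gamma'})=O(\epsilon^{(j+|\gamma'|)/2})$, this solution satisfies $c_\gamma=O(\epsilon^{(j-|\gamma|)/2})$.

Thus $g_\epsilon$ has constant term $g$ and weight at least $j$. If $u$ has order at least $j-1$, then $g_\epsilon u$ has weight at least $2j-1$, so $\mu(g_\epsilon u)=O(\epsilon^j)$. Every smooth function is the sum of such a $u$ and a polynomial of degree at most $j-2$.

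*(c)* For $d=1$ the orders $n_i$ are distinct, and the Wronskian has order $\sum_i(n_i-i+1)$. This is at most one exactly when $\mathcal O=\{n_1,\dots,n_N\}$ contains $\{0,\dots,p-2\}$, that is, when $p\le k+1$. Sufficiency follows from (b).

For necessity, take $\sigma=\sqrt2$ and two globally stable drifts: $f^0(x)=-x$, and $f^1(x)=-x+x^2$ near $0$. Both have $\Sigma=1$. Superscripts will indicate the drift. Suppose $\mathcal F$ is balanced for both. We show that $\mathcal O$ is closed under subtracting $2$ or $3$ whenever the result is nonnegative, which implies $\{0,\dots,p-2\}\subset\mathcal O$.

Let $j\in\mathcal O$, and let $g=x^j+\cdots\in\mathcal F$ have corrections $g^0_\epsilon$ and $g^1_\epsilon$ at level $j$. By Lemma 2, the part of weight $j$ of each is the monic Hermite polynomial $H_j$. If $j\ge2$, the coefficient of $x^{j-2}$ in $H_j$ is nonzero. The coefficient of $\epsilon$ in $g_\epsilon^0$ then has order $j-2$, so $j-2\in\mathcal O$.

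Suppose that $j\ge3$ and $j-3\notin\mathcal O$. Then also $j-1\notin\mathcal O$. The difference $\Delta=g^1_\epsilon-g^0_\epsilon$ has weight at least $j+1$ and constant term zero. Its part of weight $j+1$ has no terms of degree $j+1$, $j-1$ or $j-3$, so it is orthogonal to $H_{j-3}$.

Put $u=\epsilon^{(j-3)/2}H_{j-3}(x/\sqrt\epsilon)$. By (S.3), $\mu^1(\Delta u)=O(\epsilon^j)$. Hence $w=g^0_\epsilon u$ satisfies

$$\mu^0(w)=O(\epsilon^j),\qquad\mu^1(w)=O(\epsilon^j). \tag{S.11}$$

The series $w$ has weight $2j-3$, with $\bar w=H_jH_{j-3}$. Apply (S.1) to $w$ for the drift $f^0$, with $M=j$. The resulting $\psi$ has weight at least $2j-3$, and comparing parts of that weight gives $x\bar\psi'-\bar\psi''=\bar w$. The two generators differ by $x^2\,d/dx$ near $0$. So (S.1)–(S.3) give

$$\mu^1(w)=\mu^1(x^2\psi')+O(\epsilon^j)=\epsilon^{j-1}\,\mathbb E\{Z^2\bar\psi'(Z)\}+O(\epsilon^j).$$

By Gaussian integration by parts,

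$$\mathbb E\{Z^2\bar\psi'(Z)\}=\tfrac13\,\mathbb E\{Z^3H_j(Z)H_{j-3}(Z)\}=j!/3 .$$

This contradicts (S.11). ∎

### S7. Proof of Theorem 5

By Lemma 4 we may take $\zeta=T$. The process $Y=\sqrt m\,X$ is an Ornstein–Uhlenbeck process with generator $\mathcal L=d^2/dy^2-y\,d/dy$. The function $\tilde U(y)=m^2\hat U(y/\sqrt m)$ solves (2.3) for $Y$, with the same reward and the same space $\mathcal F$.

Let $Y^*$ be the stationary process driven by the same Brownian motion. Then $Y_t-Y_t^*=(Y_0-Y_0^*)e^{-t}$, with $Y_0=O(\sqrt m)$. The integrands in (2.2) are products of a trace and a polynomial, each of degree at most $2n$ in the state. Replacing $Y$ and its traces by their stationary versions therefore changes each coefficient of the equations by $O(m^{2n})=o(T)$ in $L^1$. The stationary stochastic integrals are $O_P(\sqrt T)$.

Divide the equations by $T$. By the ergodic theorem and the Markov property, they converge in probability to

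$$\mathbb E\{g(Z)v(Z)\}=0\quad(g\in\mathcal F),\qquad v=(\alpha-\mathcal L)^{-1}\{r-(\beta-\mathcal L)U\},$$

where $Z\sim N(0,1)$. This system is nonsingular, because $(\alpha-\mathcal L)^{-1}(\beta-\mathcal L)$ has eigenvalues $(\beta+i)/(\alpha+i)>0$ in the Hermite basis. Hence $\tilde U$ converges in probability to its solution $c_0+c_1y^4+cy^{2n}$, and $m^{2-n}\hat U\to cx^{2n}$.

Suppose $c=0$. Then $v=v_0+v_1y^2+v_2y^4$, and

$$\frac{\mathbb E\{Z^{2i}v(Z)\}}{\mathbb EZ^{2i}}=v_0+v_1(2i+1)+v_2(2i+1)(2i+3)$$

vanishes at the three points $i=0,2,n$. Thus $v=0$, which means

$$-(\beta+4)y^4=\beta c_0+c_1\{(\beta+4)y^4-12y^2\}.$$

The coefficient of $y^4$ gives $c_1=-1$, while that of $y^2$ gives $c_1=0$. Therefore $c\ne0$. ∎

## References

Boyan, J. A. (2002). Technical update: Least-squares temporal difference learning. *Machine Learning*, 49:233–246.

Bradtke, S. J. and Barto, A. G. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 22:33–57.

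Chui, C. K., Diamond, H., and Raphael, L. A. (1984). Best local approximation in several variables. *Journal of Approximation Theory*, 40:343–350.

Chui, C. K., Shisha, O., and Smith, P. W. (1975). Best local approximation. *Journal of Approximation Theory*, 15:371–381.

de Boor, C. and Ron, A. (1990). On multivariate polynomial interpolation. *Constructive Approximation*, 6:287–302.

Doya, K. (2000). Reinforcement learning in continuous time and space. *Neural Computation*, 12:219–245.

Izumi, S. (2011). Spaces of polynomial functions of bounded degrees on an embedded manifold and their duals. *arXiv:1102.2813*.

Jia, Y. and Zhou, X. Y. (2022). Policy evaluation and temporal-difference learning in continuous time and space: A martingale approach. *Journal of Machine Learning Research*, 23:1–55.

Jiang, C., Hu, B., Wang, Y., and Wu, S. Reinforcement learning via nonparametric smoothing in a continuous-time stochastic setting with noisy data. *Statistica Sinica*, doi:10.5705/ss.202022.0407.

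Kobeissi, Z. and Bach, F. (2022). Temporal difference learning with continuous time and state in the stochastic setting. *arXiv:2202.07960*.

Kubo, R., Matsuo, K., and Kitahara, K. (1973). Fluctuation and relaxation of macrovariables. *Journal of Statistical Physics*, 9:51–96.

Lippert, R. A. and Rifkin, R. M. (2005). Asymptotics of Gaussian regularized least-squares. *Advances in Neural Information Processing Systems*, 18.

Mou, W. (2025). Statistical guarantees for continuous-time policy evaluation: Blessing of ellipticity and new tradeoffs. *arXiv:2502.04297*.

Mou, W. and Zhu, Y. (2024). On Bellman equations for continuous-time policy evaluation I: Discretization and approximation. *arXiv:2407.05966*.

Schaback, R. (2005). Multivariate interpolation by polynomials and radial basis functions. *Constructive Approximation*, 21:293–317.

Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42:674–690.
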